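# The Least Biased Models of Hyperbolic Space for the Natural Gradient Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural gradient update in the Poincaré model is biased: two opposite steps of the same size do not cancel. This paper determines how far a change of coordinates can reduce the bias. Measured as a vector, it cannot be reduced. In every dimension $n\ge2$, each model has bias at least $\tanh(r/2)$ somewhere on the sphere of radius $r$. Up to affine maps, only the Poincaré model attains this bound on all concentric spheres. Measured as the difference between the two step lengths, the worst-case bias can be reduced by a factor of five, by drawing the distance $r$ as $\sinh(r/5)$. No model of the hyperbolic plane does better.

## 1 Introduction

### 1.1 Background

Nickel and Kiela [12] train Poincaré embeddings with the natural gradient method [2], which adds a multiple of the Riemannian gradient to the coordinates of a point. Enokida, Suzuki and Yamanishi [7] found that this update has a "bias" problem. At the barycenter of two points in the one-dimensional disk, the two stochastic gradients are opposite, but the outward step is longer than the inward step [7, Theorem 4]. Their experiments in $\mathbb H^2$ show that the iterates settle on the outer side of the optimum. They removed the bias by updating along geodesics.

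On a line there is a second remedy: the bias disappears if arc length is used as the coordinate. In higher dimensions, curvature rules out isometric coordinates. This raises a question. *How much of the bias is due to the Poincaré model, and how much is present in every model?*

### 1.2 Contribution of This Paper

We allow every smooth global coordinate system as a model. The one-dimensional bias of [7] extends to higher dimensions in two ways. The *drift* $\beta$ measures the vector sum of two opposite steps. The *imbalance* $\sigma$ measures the difference of their lengths. In the Poincaré model both equal $\tanh(r/2)$ at distance $r$ from the origin, so both have supremum $1$.

**a) Optimality and Uniqueness of the Poincaré Model for the Drift.** For every $n\ge2$, the Poincaré model minimizes the largest drift on all spheres about the origin simultaneously. This property characterizes it (Theorem 2).

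**b) The Sharp Constant $1/5$ for the Imbalance.** We give an explicit model of $\mathbb H^n$ with $\sigma\le1/5$ everywhere (Theorem 1). We prove that no model of $\mathbb H^2$ has a smaller supremum (Theorem 3). For $n\ge3$ we obtain this lower bound only for a class of models, which includes all rotationally symmetric ones.

We also show how the two quantities determine the long-run error in the two-point barycenter problem (Proposition 1).

### 1.3 Related Work

Particular updates and models of hyperbolic space have been compared by Wilson and Leimeister [17], Mishne et al. [11] and Papamichalis [13]. The natural gradient update is a retraction [1], and it is well known that the Christoffel symbols give its second-order error; see for example [16]. Expansions of the stationary bias of constant-step methods appear in [5] for Euclidean space and in [6] for the geodesic update. Proposition 1 is an elementary expansion of the same kind. These works do not optimize over all coordinates.

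The closest earlier result that we know is due to Pommerenke [15]. If a model of $\mathbb H^2$ is given by a holomorphic function $F$ on the disk, then
$$\beta=\sigma=\Big|\tfrac12(1-|z|^2)\,F''/F'-\bar z\Big|.$$
He proved that the supremum of this expression, called the order of $F$, is at least $1$, with equality exactly for convex maps. Pfaltzgraff and Suffridge [14] studied an analogue for holomorphic maps of the complex ball. Theorem 2 extends Pommerenke's bound for $\beta$ to all smooth models in all dimensions. Theorems 1 and 3 show that for $\sigma$ the constant falls from $1$ to exactly $1/5$ when conformality is dropped.

Related quantities occur in two other fields. In statistics, $\beta$ corresponds to the parameter-effects curvature of Bates and Watts [3], whose vanishing requires flatness [9]. In cartography, Milnor [10] solved a minimax problem for the first-order distortion of spherical caps. Goldberg and Gott [8] introduced the second-order distortions *flexion* and *skewness* and evaluated them for many projections. The imbalance is analogous to their skewness, but is measured in the metric of the manifold instead of that of the map.

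## 2 Hyperbolic Space and its Models

Throughout, $n\ge2$ and $\mathbb H^n$ has curvature $-1$. We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\nabla$ for its metric, norm and Levi-Civita connection, and $|\cdot|$ for the Euclidean norm. Fix an origin $o$. Let $r=d(o,\cdot)$ and $e=\operatorname{grad}r$, and let $\Sigma_r$ be the sphere of radius $r$ about $o$.

### 2.1 Models and the Natural Gradient Update

**Definition 1.** A *model* is a smooth diffeomorphism $\varphi$ from $\mathbb H^n$ onto an open subset of $\mathbb R^n$. Its *natural gradient update* is
$$\operatorname{Nat}_p(v)=\varphi^{-1}\big(\varphi(p)+d\varphi_p v\big),$$
defined for small $v\in T_p\mathbb H^n$. Its *bias tensor* is the symmetric tensor
$$\Gamma(v,v')=-(d\varphi)^{-1}\operatorname{Hess}\varphi\,(v,v').$$

In the coordinates $\varphi$, the components of $\Gamma$ are the Christoffel symbols. Composing $\varphi$ with an invertible affine map changes neither $\operatorname{Nat}$ nor $\Gamma$.

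### 2.2 Drift and Imbalance

The curve $\gamma(t)=\operatorname{Nat}_p(tv)$ satisfies $(\varphi\circ\gamma)''=0$, that is, $\nabla_t\gamma'=\Gamma(\gamma',\gamma')$. Hence, with $\operatorname{Log}_p=\operatorname{Exp}_p^{-1}$,
$$\operatorname{Log}_p\operatorname{Nat}_p(tv)=tv+\tfrac12t^2\,\Gamma(v,v)+O(t^3).\tag{1}$$
For a unit vector $v$ and small $t>0$, the points $p_\pm=\operatorname{Nat}_p(\pm tv)$ therefore satisfy
$$\operatorname{Log}_pp_++\operatorname{Log}_pp_-=t^2\,\Gamma(v,v)+O(t^3),$$
$$d(p,p_+)-d(p,p_-)=t^2\langle\Gamma(v,v),v\rangle+O(t^3).$$
For the geodesic update, both left-hand sides vanish.

**Definition 2.** The *drift* and the *imbalance* of a model at $p$ are
$$\beta(p)=\max_{\|v\|=1}\|\Gamma_p(v,v)\|,\qquad \sigma(p)=\max_{\|v\|=1}\big|\langle\Gamma_p(v,v),v\rangle\big|.$$

### 2.3 Explicit Form of a Model with Small Imbalance

A model is *radial with profile $\rho$* if $\varphi(\operatorname{Exp}_o(rx))=\rho(r)x$ for all unit vectors $x\in T_o\mathbb H^n\cong\mathbb R^n$.

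**Lemma 1.** In a radial model, every unit vector $f\perp e$ satisfies $\Gamma(e,e)=a_1e$, $\Gamma(e,f)=a_2f$ and $\Gamma(f,f)=a_3e$, where
$$a_1=-\frac{\rho''}{\rho'},\qquad a_2=\coth r-\frac{\rho'}{\rho},\qquad a_3=\frac{\rho}{\rho'\sinh^2r}-\coth r .$$

The Poincaré model has $\rho=\tanh(r/2)$. Its bias tensor is
$$\Gamma^{0}(v,v)=\tanh(r/2)\,\big(2\langle e,v\rangle v-\|v\|^2e\big),$$
so $\beta=\sigma=\tanh(r/2)$.

**Theorem 1.** The radial model with profile $\rho(r)=\sinh(r/5)$ maps $\mathbb H^n$ onto $\mathbb R^n$ and satisfies $\sup\sigma=1/5$.

Lemma 1 and Theorem 1 are proved in Appendix A.

**Remark 1.** Let $x$ be a point of this model, $s=|x|^2$ and $D=5+20s+16s^2$. Since $\sinh r=|x|D$, the metric has radial eigenvalue $25/(1+s)$ and tangential eigenvalue $D^2$. If $g$ is the vector of partial derivatives of the loss, the update with learning rate $\eta$ is
$$x\ \leftarrow\ x-\frac{\eta}{D^2}\left(g+\frac{(1+s)D^2-25}{25\,s}\,(x\cdot g)\,x\right).$$
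The inner fraction is a polynomial in $s$, so the update costs $O(n)$ arithmetic operations. No step can leave the model.

## 3 Theoretical Analysis

This section gives lower bounds that hold for all models. Complete proofs are in Appendix B.

### 3.1 The Least Possible Drift

**Theorem 2.** For every model of $\mathbb H^n$ and every $r>0$,
$$\max_{\Sigma_r}\beta\ \ge\ \tanh(r/2).$$
Equality holds for all $r>0$ if and only if the model is an affine image of the Poincaré model centered at $o$.

The constant arises as $\coth r-1/\sinh r$. The sphere $\Sigma_r$ has principal curvatures $\coth r$, whereas an isometric Euclidean sphere has principal curvatures $1/\sinh r$. A degree argument finds a linear coordinate whose extreme points on $\Sigma_r$ are antipodal. Along its gradient lines, $\Gamma$ has to make up the difference.

### 3.2 The Least Possible Imbalance

**Theorem 3.** Every model of $\mathbb H^2$ satisfies
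$$\limsup_{r\to\infty}\ \max_{\Sigma_r}\sigma\ \ge\ \frac15 .$$
Consequently, the minimum of $\sup\sigma$ over all models of $\mathbb H^2$ is exactly $1/5$.

The difficulty is that $\sigma$ controls only four of the six components of $\Gamma$. Suppose that $\sigma$ stays below a constant smaller than $1/5$. We show that the inverse Jacobian and the dilatation of the model then both grow more slowly than $\exp r$, in an averaged sense. A circle of radius $r$ has length of order $\exp r$, and this leaves too little area in $\mathbb R^2$ for the image of the model.

**Remark 2.** Suppose that a model of $\mathbb H^n$ maps some totally geodesic plane into an affine plane. Its restriction is then a model of $\mathbb H^2$, whose bias tensor is the restriction of $\Gamma$. So the bound $1/5$ holds for this model as well. In particular, it holds for all radial models in all dimensions.

### 3.3 Example: Barycenter Problem

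Let $v\in T_p\mathbb H^n$ be a unit vector and $\delta>0$. The points $q_\pm=\operatorname{Exp}_p(\pm\delta v)$ have barycenter $p$. Put $f_\pm=\frac12d(\cdot,q_\pm)^2$. Starting from $x_0=p$, run
$$x_{t+1}=\operatorname{Nat}_{x_t}(-\eta\operatorname{grad}f_\pm)$$
with independent uniform signs. If $\operatorname{Nat}$ is replaced by $\operatorname{Exp}$, then $\mathbb E\operatorname{Log}_px_t=0$ by symmetry.

**Proposition 1.** Let $\Lambda$ act as $1$ on $v$ and as $\delta\coth\delta$ on $v^\perp$. For small $\eta$ the iteration is well defined, and
$$\limsup_{t\to\infty}\Big\|\mathbb E\operatorname{Log}_px_t-\tfrac12\eta\delta^2\Lambda^{-1}\Gamma_p(v,v)\Big\|=O(\eta^{3/2}).$$
The implied constant depends on $\varphi$, $p$ and $\delta$.

Thus, to first order in $\eta$, the worst-case shift toward one of the two data points is $\frac12\eta\delta^2\sigma(p)$. For small $\delta$, the worst-case total shift is asymptotically $\frac12\eta\delta^2\beta(p)$. In the Poincaré model, the shift toward a data point approaches $\eta\delta^2/2$. Theorem 1 lowers it to $\eta\delta^2/10$, and Theorem 3 shows that $1/10$ is the best constant in the plane.

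## 4 Comparison of Models

The table lists limits as $r\to\infty$. All entries are exact consequences of Lemma 1. We report no numerical experiments.

| Model | $\rho(r)$ | $(a_1,a_2,a_3)$ | Drift | Imbalance |
|---|---|---|---|---|
| Klein | $\tanh r$ | $(2,1,0)$ | $2$ | $2$ |
| Poincaré | $\tanh(r/2)$ | $(1,1,-1)$ | $1$ | $1$ |
| Hyperboloid, spatial coordinates | $\sinh r$ | $(-1,0,-1)$ | $1$ | $1$ |
| Normal coordinates | $r$ | $(0,1,-1)$ | $2/\sqrt3\approx1.155$ | $2/\sqrt{27}\approx0.385$ |
| Theorem 1 | $\sinh(r/5)$ | $(-\frac15,\frac45,-1)$ | $2\sqrt7/5\approx1.058$ | $1/5$ |

Far from the origin, the fivefold reduction of the imbalance costs less than six percent in drift.

## 5 Conclusion and Future Work

The two measures of the bias behave differently. The drift of the Poincaré model is forced by curvature, on every sphere and in every dimension. Four fifths of its worst-case imbalance is due to the choice of coordinates, and in the plane the remaining fifth cannot be removed.

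We do not know whether $1/5$ is optimal among all models when $n\ge3$, because the proof of Theorem 3 uses two-dimensional identities. Our results also concern small learning rates and exact arithmetic. The behavior of the new model with large steps or in floating point remains to be studied.

## A Appendix: Derivation for Radial Models

*Proof of Lemma 1.* Each coordinate has the form $u=\rho(r)x_i$. The Hessian of $x_i$ on the unit sphere is $-x_i$ times the metric. In the metric $dr^2+\sinh^2r\,|dx|^2$ we therefore have
$$\operatorname{Hess}u(e,e)=\frac{\rho''}{\rho'}\,e(u),\qquad \operatorname{Hess}u(e,f)=\Big(\frac{\rho'}{\rho}-\coth r\Big)f(u),$$
$$\operatorname{Hess}u(f,f)=\Big(\coth r-\frac{\rho}{\rho'\sinh^2r}\Big)e(u).$$
The lemma follows from $\operatorname{Hess}u=-du\circ\Gamma$. ∎

*Proof of Theorem 1.* The map $v\mapsto\sinh(|v|/5)\,v/|v|$ is a diffeomorphism of $\mathbb R^n$, so the model is smooth and onto. Put $\tau=\tanh(r/5)$ and $m=\rho/\rho'=5\tau$. For $v=te+\sqrt{1-t^2}f$, Lemma 1 gives
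$$\langle\Gamma(v,v),v\rangle=-\frac\tau5t^3+b\,t(1-t^2),\qquad b=2a_2+a_3=\coth r-\frac2m+\frac{m}{\sinh^2r}.\tag{2}$$
We claim that
$$-\frac15\le b\le\frac{3\tau}{5}+\frac{1-\tau}{2}.\tag{3}$$

For the lower bound, let $y=\tanh(r/2)$. Concavity of $\tanh$ gives $m\ge2y$, and the expression for $b$ increases with $m$. Hence
$$b\ge\frac{1+y^2}{2y}-\frac1y+\frac{(1-y^2)^2}{2y}=-\frac{y(1-y^2)}2\ge-\frac1{\sqrt{27}}>-\frac15 .$$

For the upper bound, let $E=5+10\tau^2+\tau^4\ge5$. From $\exp(2r)=\big(\frac{1+\tau}{1-\tau}\big)^5$ we get
$$\coth r-1=\frac{(1-\tau)^5}{\tau E},\qquad\frac1{\sinh^2r}=\frac{(1-\tau^2)^5}{\tau^2E^2}.$$
Therefore
$$\coth r-1+\frac{5\tau}{\sinh^2r}\le\frac{(1-\tau)^3+(1-\tau^2)^2}{5\tau}=\frac{(1-\tau)(2-\tau-\tau^3)}{5\tau}\le\frac{(1-\tau)(4-\tau)}{10\tau}.$$
Adding $1-\frac2{5\tau}$ gives $b\le\frac12+\frac\tau{10}$, which proves (3).

The expression (2) is odd in $t$, so we may take $t\in[0,1]$. By (3), it is at least $-t/5$ and at most
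$$\tau\,\frac{3t-4t^3}{5}+(1-\tau)\,\frac{t(1-t^2)}2\le\frac\tau5+\frac{1-\tau}{\sqrt{27}}\le\frac15 .$$
Thus $\sigma\le1/5$, also at $o$ by continuity. Taking $t=1$ and $r\to\infty$ shows that $\sup\sigma=1/5$. ∎

## B Appendix: Proofs

For $\ell\in\mathbb R^n\setminus\{0\}$, write $u=\ell\cdot\varphi$ and $N=\operatorname{grad}u/\|\operatorname{grad}u\|$. Let $w$ be any vector field for which $d\varphi(w)$ is constant. The definition of $\Gamma$ gives
$$\operatorname{Hess}u(v,v')=-\langle\Gamma(v,v'),\operatorname{grad}u\rangle,\qquad\nabla_vw=\Gamma(v,w).\tag{4}$$
In particular, the connection $\nabla-\Gamma$ is flat. Polarization for unit vectors gives $\|\Gamma(v,v')\|\le\beta\|v\|\|v'\|$, and hence
$$\|\nabla_vN\|\le\beta\|v\|.\tag{5}$$

### B.1 The inequality in Theorem 2

Let $k=\max_{\Sigma_r}\beta$. We may assume $k<\coth r$. Recall that $\Sigma_r$ is intrinsically a round sphere of radius $\sinh r$, and that $\nabla_ve=(\coth r)\,v$ for $v$ tangent to it.

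**Step 1: each $u|_{\Sigma_r}$ has exactly two critical points.** The critical points are the points where $N=\pm e$. There the Hessian of the restriction is
$$\operatorname{Hess}u(v,v)\mp\coth r\,\|\operatorname{grad}u\|\,\|v\|^2,$$
which is definite by (4).

Let $G(p)$ be the unit vector $\ell$ for which $N(p)=e$. This is the Gauss map of the hypersurface $\varphi(\Sigma_r)$. It is a local diffeomorphism, because the critical points of all height functions are nondegenerate.

Identify $\Sigma_r$ with the unit sphere by $x\mapsto\operatorname{Exp}_o(rx)$. Letting $r$ decrease to $0$ deforms $G$ into the normalization of an invertible linear map. So $G$ is a covering of degree $\pm1$, and hence a diffeomorphism. For unit $\ell$, the only critical points of $u|_{\Sigma_r}$ are therefore the maximum $G^{-1}(\ell)$ and the minimum $G^{-1}(-\ell)$.

**Step 2: for some $\ell$ these points are antipodal.** Otherwise $G(x)+tG(-x)\ne0$ for all $x$ and all $t\in[0,1]$. Normalizing gives a homotopy from $G$ to an even map. An even map has even degree, because the preimages of a regular value come in pairs. This contradicts Step 1.

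**Step 3: the length of a gradient line.** Take $\ell$ from Step 2. Away from the two critical points write
$$N=\cos\theta\,e+\sin\theta\,T,\qquad0<\theta<\pi,$$
where $T$ is the normalized gradient of $u|_{\Sigma_r}$. Differentiating $\cos\theta=\langle N,e\rangle$ gives
$$-\sin\theta\;T(\theta)=\langle\nabla_TN,e\rangle+\coth r\,\sin\theta.\tag{6}$$
Since $\nabla_TN\perp N$, (5) gives $|\langle\nabla_TN,e\rangle|\le k\sin\theta$. Thus $-T(\theta)\ge\coth r-k$.

Every integral curve of $T$ runs from the minimum, where $\theta=\pi$, to the maximum, where $\theta=0$. Its length is therefore at most $\pi/(\coth r-k)$. Its endpoints are antipodal, so its length is at least $\pi\sinh r$. It follows that
$$k\ge\coth r-\frac1{\sinh r}=\tanh\frac r2 .\qquad∎$$

### B.2 The equality case in Theorem 2

Affine images of the Poincaré model give equality by Section 2.3. Conversely, assume $\beta\le\tanh(r/2)$ everywhere. Identify $\mathbb H^n$ with the Poincaré ball and write $\varphi=F(y)$ for $|y|<1$. Let $\partial$ denote Euclidean differentiation in $y$. The chain rule gives
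$$\partial^2F=\partial F\circ(\Gamma^0-\Gamma).\tag{7}$$
We must show that $F$ is affine.

**Step 1: consequences of equality on one sphere.** Call $\ell\ne0$ *aligned* on $\Sigma_r$ if $N$ has a constant Euclidean direction there. Put $k=\tanh(r/2)$. Equality holds throughout Step 3 of B.1. So the integral curves of $T$ are meridians, and $\theta$ is the polar angle measured from the maximum. Since the Poincaré ball is conformal, this says that the $\ell$ chosen there is aligned.

Now let $\ell$ be any aligned vector, and define $\theta$ and $T$ as before. Away from the poles $T(\theta)=-1/\sinh r$, so (6) gives $\langle\nabla_TN,e\rangle=-k\sin\theta$. Put $M=\cos\theta\,T-\sin\theta\,e$. Then $M\perp N$ and $e=\cos\theta\,N-\sin\theta\,M$, so
$$\langle\Gamma(T,M),N\rangle=-\langle\nabla_TN,M\rangle=-k .$$
The vectors $v_\pm=T\pm M$ are nonzero and orthogonal. They satisfy
$$4\Gamma(T,M)=\Gamma(v_+,v_+)-\Gamma(v_-,v_-),\qquad\|v_+\|^2+\|v_-\|^2=4 .$$
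Since $\beta\le k$, this forces $\Gamma(v_\pm,v_\pm)=\mp k\|v_\pm\|^2N$. The vectors $v_\pm$ are thus extremal for the symmetric form $\langle\Gamma(\cdot,\cdot),N\rangle$, so they are eigenvectors with eigenvalues $\mp k$.

The same reasoning applies to $\Gamma^0$ and the linear function of $y$ that has the same $N$. By (7),
$$\partial^2F(v_\pm,v_\pm)=0,\qquad\ell\cdot\partial^2F(v_\pm,\cdot)=0.\tag{8}$$
The vectors $v_\pm$ span the same plane as $e$ and $T$. So $\partial(\ell\cdot F)$ is constant along meridians, and hence on the whole sphere. Its radial derivative also vanishes on the sphere.

**Step 2: the aligned vectors are locally constant.** For $0<s<1$ let
$$\mathcal V_s=\{\ell:\ \partial(\ell\cdot F)\text{ is constant on }|y|=s\}.$$
By Step 1, $\mathcal V_s$ is nonzero and consists of $0$ and the aligned vectors. It is the kernel of the matrix
$$\int_{|x|=1}\big(\partial F(sx)-A_s\big)\big(\partial F(sx)-A_s\big)^{\top}dx,$$
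where $A_s$ is the mean of $\partial F(sx)$ over $x$. This matrix is smooth in $s$, so its rank is locally constant on a dense open set.

On an interval of constant rank, let $\ell(s)\in\mathcal V_s$ be any smooth section. Then $\ell(s)^\top\partial F(sx)$ does not depend on $x$. Differentiate in $s$ and use the vanishing of the radial derivative. We find that $\ell'(s)^\top\partial F(sx)$ does not depend on $x$, so $\ell'(s)\in\mathcal V_s$. Hence $\mathcal V_s$ is constant on the interval.

**Step 3: $F$ is affine.** On the shell given by such an interval, fix a nonzero $\ell\in\mathcal V_s$. By Step 1, $\partial(\ell\cdot F)$ is constant on the shell, so all its spheres have the same polar axis.

Take any plane through this axis, with a complex coordinate $z$ in which $N$ points in the positive real direction. At $z=|z|\exp(\pm i\theta)$, the vector $v_+$ is a real multiple of $i(1+z/|z|)$. So $v_+^2$ is a nonzero real multiple of $z$.

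Let $h$ be a component of $F$, restricted to the annulus in which the plane meets the shell. We have
$$\partial^2h(v,v)=2\operatorname{Re}(h_{zz}v^2)+2h_{z\bar z}|v|^2 .$$
Since $v_+\perp v_-$, (8) gives $h_{z\bar z}=0$ and $\operatorname{Re}(zh_{zz})=0$. By continuity these hold on the whole annulus. Thus $zh_{zz}$ is holomorphic and purely imaginary, so it is a constant $c$. The function $c/z$ has the single-valued primitive $h_z$, so $c=0$.

Hence $\partial^2F_y(y,y)=0$ on the shell, and by density on the whole ball. So $F$ is affine on each ray from the origin, which gives $F(y)=F(0)+\partial F(0)\,y$. ∎

### B.3 Two differential inequalities in the plane

In B.3 and B.4 we take $n=2$ and suppose that the inequality of Theorem 3 fails. Put $\kappa=\coth r$. We can choose $\sigma_0<1/5$ and $r_0>0$ such that
$$\sigma\le\sigma_0\ \text{ and }\ \kappa\le\tfrac53\quad\text{for }r\ge r_0,\qquad\lambda:=\max\Big\{0.99,\ \frac{\coth r_0+5\sigma_0}2\Big\}<1 .$$
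We work on $\{r\ge r_0\}$. The letter $C$ denotes constants that depend only on $\varphi$ and $r_0$.

Use polar coordinates $(r,\vartheta)$ and the frame $e=\partial_r$, $f=\partial_\vartheta/\sinh r$. Then
$$\nabla_ve=\kappa\langle v,f\rangle f,\qquad\nabla_vf=-\kappa\langle v,f\rangle e,\qquad[e,f]=-\kappa f .$$
Let $[h]_r$ be the mean of a function $h$ over $\Sigma_r$. For a vector field $V=V_1e+V_2f$ define
$$\operatorname{div}_0V=e(V_1)+f(V_2)=\operatorname{div}V-\kappa V_1,\qquad\text{so that}\qquad[\operatorname{div}_0V]_r=\frac d{dr}[V_1]_r .$$

We study two smooth functions,
$$J=-\log|\det d\varphi|,\qquad L=\frac1{2\pi}\int_{|\ell|=1}\log\|\operatorname{grad}(\ell\cdot\varphi)\|\,d\ell ,$$
where the determinant is taken in orthonormal bases. By the definition of $\Gamma$,
$$v(J)=\operatorname{tr}\Gamma(v,\cdot),\qquad\|\operatorname{grad}J\|\le2\beta,\qquad\|\operatorname{grad}L\|\le\beta .$$
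If $\ell_0$ is a top left singular vector of $d\varphi$, then $\|\operatorname{grad}(\ell\cdot\varphi)\|\ge|\ell\cdot\ell_0|\,\|d\varphi\|_{\rm op}$. The mean of $\log|\cos|$ is $-\log2$, so
$$\|d\varphi\|_{\rm op}\le2\exp L.\tag{9}$$

**Lemma 2 (Jacobian).** There is a smooth vector field $V$ with $\|V\|\le C(1+\beta)$ such that
$$e(J)\le\lambda+\operatorname{div}_0V .$$
Moreover, $\int_{r_0}^R[1+\beta^2]_r\,dr\le CR$ for all $R\ge r_0$.

*Proof.* Let $\operatorname{Rm}$ be the curvature tensor of $\nabla$. Flatness of $\nabla-\Gamma$ means
$$0=\operatorname{Rm}(x,y)z-(\nabla_x\Gamma)(y,z)+(\nabla_y\Gamma)(x,z)+\Gamma(x,\Gamma(y,z))-\Gamma(y,\Gamma(x,z)).$$
Set $z=y$, take the inner product with $x$, and sum over $x,y\in\{e,f\}$. With $H=\Gamma(e,e)+\Gamma(f,f)$ this gives
$$\operatorname{div}(\operatorname{grad}J-H)=2-\langle\operatorname{grad}J,H\rangle+\sum_{y\in\{e,f\}}\operatorname{tr}\big(\Gamma(y,\cdot)^2\big).\tag{10}$$

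Identify each tangent plane with $\mathbb C$ by $e=1$, $f=i$, and write
$$\Gamma(v,v)=\bar Pv^2+Q|v|^2+S\bar v^2,\qquad Z=P+Q .$$
For unit $v$ we have $\langle\Gamma(v,v),v\rangle=\operatorname{Re}(Z\bar v+S\bar v^3)$. Taking the mean square over $v$ gives
$$|Z|^2+|S|^2\le2/25.\tag{11}$$

The bilinear form is $\Gamma(v,x)=(\bar Pv+Q\bar v/2)\,x+(Qv/2+S\bar v)\,\bar x$. A map $x\mapsto ax+b\bar x$ has trace $2\operatorname{Re}a$, and its square has trace $2\operatorname{Re}(a^2)+2|b|^2$. Hence
$$\operatorname{grad}J=2P+Q=2Z-Q,\qquad H=2Q,$$
$$\sum_y\operatorname{tr}\big(\Gamma(y,\cdot)^2\big)=4\langle P,Q\rangle+|Q|^2+4|S|^2 .$$
So, for $X=\operatorname{grad}J-H=2Z-3Q$, equation (10) becomes
$$\operatorname{div}_0X=2-|Q|^2+4|S|^2-\kappa(2Z_1-3Q_1).\tag{12}$$
Using $1\le\kappa\le5/3$ and then (11), we obtain
$$\begin{aligned}e(J)+\tfrac14\operatorname{div}_0X&=\tfrac12+|S|^2+\big(2-\tfrac\kappa2\big)Z_1-\tfrac14\big(|Q|^2+(4-3\kappa)Q_1\big)\\&\le\tfrac9{16}+|S|^2+\tfrac32|Z|\ \le\ \tfrac9{16}+\tfrac{3\sqrt2}{10}\ <\ 0.99 .\end{aligned}$$
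This proves the first claim with $V=-X/4$.

For the second claim, let $\mu(r)=[X_1]_r$. By (11) and (12),
$$\mu'\le C-\tfrac12\big[|Q|^2\big]_r,\qquad\mu^2\le18\big[|Q|^2\big]_r+C .$$
Hence $\mu'\le C-\mu^2/36$. If $\mu$ took a sufficiently negative value, it would tend to $-\infty$ at a finite radius. So $\mu$ is bounded below. Integrating the first inequality gives $\int_{r_0}^R[|Q|^2]_r\,dr\le CR$. Finally, $\beta\le|P|+|Q|+|S|\le2|Q|+1$. ∎

**Lemma 3 (Dilatation).** There is a smooth vector field $V'$ with $\|V'\|\le C(1+\beta)$ such that
$$e(J+2L)\le\frac{\kappa+5\sigma_0}2+\operatorname{div}_0V'\le\lambda+\operatorname{div}_0V' .$$

*Proof.* Fix a unit vector $\ell$. Let $w$ be the vector field for which $d\varphi(w)$ is a constant unit vector orthogonal to $\ell$, and put $W=w/\|w\|$. Then $W\perp N$. Choose the sign of $w$ so that $(N,W)$ and $(e,f)$ have the same orientation. Since $|\det d\varphi|=\|\operatorname{grad}u\|/\|w\|$,
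$$J+2\log\|\operatorname{grad}u\|=\log\|w\|+\log\|\operatorname{grad}u\| .$$

Write $N=\cos\theta\,e-\sin\theta\,f$ and $W=\sin\theta\,e+\cos\theta\,f$. The angle $\theta$ is defined modulo $2\pi$, and its derivatives are single-valued. We have $\nabla_vW=(v(\theta)-\kappa\langle v,f\rangle)N$. Comparing with (4) gives
$$\langle\Gamma(N,W),N\rangle=N(\theta)+\kappa\sin\theta,\qquad\langle\Gamma(W,W),N\rangle=W(\theta)-\kappa\cos\theta.\tag{13}$$
In particular, $\|\operatorname{grad}\theta\|\le C(1+\beta)$.

Define $c_0,\dots,c_3$ by
$$\langle\Gamma(v,v),v\rangle=c_0x^3+c_1x^2y+c_2xy^2+c_3y^3\qquad\text{for }v=xN+yW .$$
Thus
$$c_0=\langle\Gamma(N,N),N\rangle,\quad c_2=2\langle\Gamma(N,W),W\rangle+\langle\Gamma(W,W),N\rangle,\quad c_3=\langle\Gamma(W,W),W\rangle .$$
Since $e=\cos\theta\,N+\sin\theta\,W$, equations (4) and (13) give
$$\begin{aligned}e(\log\|\operatorname{grad}u\|)&=-\langle\Gamma(e,N),N\rangle=-c_0\cos\theta-\sin\theta\,\big(N(\theta)+\kappa\sin\theta\big),\\e(\log\|w\|)&=\langle\Gamma(e,W),W\rangle=\tfrac12\cos\theta\,\big(c_2-W(\theta)+\kappa\cos\theta\big)+c_3\sin\theta .\end{aligned}$$
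We add these equations and estimate three groups of terms.

*Terms containing $\kappa$.* Their sum is $\kappa(\frac12\cos^2\theta-\sin^2\theta)\le\kappa/2$.

*Terms containing the $c_j$.* The Bernstein–Szegő inequality [4, Section 5.1] states that a real trigonometric polynomial $q$ of degree at most $d$ satisfies $q'^2+d^2q^2\le d^2\max q^2$. Apply it at $t=0$ to the cubic above with $(x,y)=(\sin t,\cos t)$. It gives $c_2^2+9c_3^2\le9\sigma_0^2$. Also $|c_0|\le\sigma_0$. Hence
$$-c_0\cos\theta+\tfrac12(c_2\cos\theta+2c_3\sin\theta)\le\sigma_0+\tfrac32\sigma_0=\tfrac52\sigma_0 .$$

*Terms containing derivatives of $\theta$.* Their sum is
$$\begin{aligned}-\sin\theta\,N(\theta)-\tfrac12\cos\theta\,W(\theta)&=-\tfrac34\sin2\theta\;e(\theta)+\big(\tfrac14-\tfrac34\cos2\theta\big)f(\theta)\\&=\tfrac38\operatorname{div}_0\big((\cos2\theta)\,e-(\sin2\theta)\,f\big)+\tfrac14f(\theta).\end{aligned}$$
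The last term is also a divergence. Let $m(r)=\sinh r\int_r^\infty dt/\sinh t$. Then $0<m\le1$ and $\kappa m-m'=1$. From $[e,f]=-\kappa f$ we get
$$\operatorname{div}_0\big(m\,e(\theta)\,f-m\,f(\theta)\,e\big)=(\kappa m-m')f(\theta)=f(\theta).$$

Together these give
$$e(J+2\log\|\operatorname{grad}u\|)\le\tfrac12(\kappa+5\sigma_0)+\operatorname{div}_0V_\ell,$$
with $\|V_\ell\|\le C(1+\beta)$ uniformly in $\ell$. Averaging over $\ell$ proves the lemma. ∎

### B.4 Proof of Theorem 3

Let $Y=\frac12\log(1+|\varphi|^2)$. By (9),
$$\|\operatorname{grad}Y\|\le2\exp(L-Y).\tag{14}$$
We derive incompatible upper and lower bounds for the growth of $J+2Y$.

**Upper bound.** We use Lemma 2 where $Y$ changes slowly and Lemma 3 elsewhere. For $K\ge1$, choose a smooth convex function $\chi\ge0$ with
$$\chi=0\text{ on }(-\infty,-2K],\qquad\chi'=1\text{ on }[-K,\infty),\qquad\chi''\le2/K .$$
Put
$$\Phi=J+2Y+2\chi(L-Y),\qquad\psi=\chi'(L-Y)\in[0,1],\qquad U=(1-\psi)V+\psi V' .$$
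Where $L-Y\le-K$, (14) gives $\|\operatorname{grad}Y\|\le2\exp(-K)$. Elsewhere $\psi$ is identically $1$. Consequently
$$(1-\psi)\,|e(Y)|\le\frac CK,\qquad\|\operatorname{grad}\psi\|\le\frac CK(1+\beta),$$
with $C$ independent of $K$. Lemmas 2 and 3 now give
$$\begin{aligned}e(\Phi)&=(1-\psi)\,e(J)+\psi\,e(J+2L)+2(1-\psi)\,e(Y)\\&\le\lambda+\operatorname{div}_0U-\langle\operatorname{grad}\psi,V'-V\rangle+\frac CK\\&\le\lambda+\operatorname{div}_0U+\frac CK(1+\beta^2).\end{aligned}$$
Take means over circles, integrate from $r_0$ to $r$, and use the second claim of Lemma 2. With a constant $C_K$ depending on $K$, we get
$$[J+2Y]_r\le[\Phi]_r\le\Big(\lambda+\frac CK\Big)r+C[1+\beta]_r+C_K .$$
Fix $K$ so large that $\lambda_1=\lambda+C/K<1$. Integrating once more, and using Lemma 2 again, gives
$$\int_{r_0}^R[J+2Y]_r\,dr\le\lambda_1\frac{R^2}2+O(R).\tag{15}$$

**Lower bound.** Let $\varepsilon>0$. Since $\varphi$ is injective, the change of variables formula gives
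$$2\pi\int_{r_0}^\infty\Big[\exp\big(\log\sinh r-J-2(1+\varepsilon)Y\big)\Big]_r\,dr\le\int_{\mathbb R^2}\frac{dx}{(1+|x|^2)^{1+\varepsilon}}<\infty .$$
Using $t\le\exp t$, we obtain
$$\int_{r_0}^R[J+2(1+\varepsilon)Y]_r\,dr\ge\frac{R^2}2-O(R).\tag{16}$$

**Contradiction.** Since $\|\operatorname{grad}J\|\le2\beta$, Lemma 2 gives $|[J]_r|\le Cr$. Also
$$J+2(1+\varepsilon)Y=(1+\varepsilon)(J+2Y)-\varepsilon J .$$
Comparing (15) and (16) as $R\to\infty$ therefore gives $1\le(1+\varepsilon)\lambda_1+C\varepsilon$. This is false for small $\varepsilon$, which proves the inequality of Theorem 3. The second statement follows from Theorem 1. ∎

### B.5 Barycenter problem

*Proof of Proposition 1.* Let $\mathcal B$ be the closed ball of radius $\delta+1$ about $p$. For small $\eta$, the update is defined on $\mathcal B$ and moves points by $O(\eta)$. If $d(p,x)\ge\delta+\frac12$, convexity of $d(p,\cdot)$ gives
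$$\langle\operatorname{grad}d(p,\cdot),\operatorname{Log}_xq_\pm\rangle\le\delta-d(p,x)\le-\tfrac12 .$$
Since $-\operatorname{grad}f_\pm(x)=\operatorname{Log}_xq_\pm$, the update moves such points of $\mathcal B$ closer to $p$. So the iterates stay in $\mathcal B$, and all estimates below are uniform there.

Use normal coordinates $\xi=\operatorname{Log}_px$, and let $g_\pm(\xi)$ represent $-\operatorname{grad}f_\pm$. By (1) and smoothness,
$$\xi_{t+1}=\xi_t+\eta g_\pm(\xi_t)+\tfrac12\eta^2\delta^2\,\Gamma_p(v,v)+O(\eta^2\|\xi_t\|+\eta^3).\tag{17}$$
The loss $\frac12(f_++f_-)$ is $1$-strongly convex, is invariant under $\xi\mapsto-\xi$, and has Hessian $\Lambda$ at $p$. Hence $g=\frac12(g_++g_-)$ satisfies
$$g(\xi)=-\Lambda\xi+O(\|\xi\|^3),\qquad\xi\cdot g(\xi)\le-\|\xi\|^2,$$
where the second relation uses the Gauss lemma. Expanding powers of (17) gives
$$\begin{aligned}\mathbb E\|\xi_{t+1}\|^2&\le(1-2\eta)\,\mathbb E\|\xi_t\|^2+O(\eta^2),\\\mathbb E\|\xi_{t+1}\|^4&\le(1-4\eta)\,\mathbb E\|\xi_t\|^4+O\big(\eta^2\,\mathbb E\|\xi_t\|^2+\eta^4\big).\end{aligned}$$
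Since $\xi_0=0$, we get $\mathbb E\|\xi_t\|^j=O(\eta^{j/2})$ for $1\le j\le4$, uniformly in $t$. Taking expectations in (17) now gives
$$\mathbb E\xi_{t+1}=(I-\eta\Lambda)\,\mathbb E\xi_t+\tfrac12\eta^2\delta^2\,\Gamma_p(v,v)+O(\eta^{5/2}).$$
For small $\eta$ we have $\|I-\eta\Lambda\|_{\rm op}\le1-\eta$. Summing the geometric series proves the proposition. ∎
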